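# Optimal Best Response Algorithms for Convex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient complexity of $\min_x\max_y f(x,y)$ is now known in terms of the moduli $m_x,m_y$ and the smoothness constants $L_x,L_{xy},L_y$. These constants compare the largest interaction between the players with their smallest curvature. This paper studies the complexity when interaction is compared with the curvature in the same direction.

If that ratio is at most $\chi$ in some pair of norms, unknown to the algorithm, we show that the optimal deterministic complexity is
$$\Theta\Big((1+\chi)\sqrt{L_x/m_x+L_y/m_y}\,\ln(1/\epsilon)\Big).$$
The bound allows arbitrary nonlinear coupling, does not involve $L_{xy}$, and can be quadratically smaller than the best previous guarantee. The same dynamics use an optimal $O((1+\chi)\ln(1/\epsilon))$ unregularized best responses.

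If the ratio is only bounded pointwise, by $\sigma$, quadratics with condition number $\kappa$ still cost $\tilde O((1+\sigma)\sqrt\kappa)$. For general functions, we show that the optimal complexity is $\kappa^{1/2+\Theta(\sigma^2)}$ as $\sigma\to0$.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$
where $f$ is convex in $x$ and concave in $y$. The basic case is the class $\mathcal F(m_x,m_y,L_x,L_{xy},L_y)$ of smooth, strongly convex-strongly concave functions (Definition 1). Put
$$\kappa_x=L_x/m_x,\qquad \kappa_y=L_y/m_y,\qquad \kappa_{xy}=L_{xy}/\sqrt{m_xm_y}.$$
Wang and Li [1] showed that weak interaction makes (1) easier. Podlipnova et al. [2] recently proved their bound tight up to logarithms, and found the exact order
$$\Theta\Big(\sqrt{\kappa_x+\kappa_y+\kappa_{xy}\sqrt{\kappa_x\kappa_y}+\kappa_{xy}^2}\,\ln(1/\epsilon)\Big).\tag{2}$$

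The starting point of [1] is that alternating best responses converge when $\kappa_{xy}\le1/2$. The game is then about as easy as convex minimization. This observation raises two questions that (2) does not answer.

First, what can best responses achieve above this threshold? The algorithm of [1] adds proximal terms, so its players no longer solve their own problems.

Second, which games are as easy as minimization? Take $f(x,y)=\varphi(Mx,My)$, where $\varphi\in\mathcal F(1,1,2,2,2)$ and $M^TM$ has condition number $\kappa$. This is an easy game written in bad, unknown coordinates. Yet $\kappa_x$, $\kappa_y$ and $\kappa_{xy}$ can all have order $\kappa$. Then (2) gives $\kappa$, while minimization costs only $\sqrt\kappa$.

We address both questions through two affine-invariant measures, the *relative interaction* $\chi$ and the *pointwise interaction* $\sigma$ (Definitions 2 and 3). One can always take $\chi=\kappa_{xy}$, and the example has $\chi\le2$. Our results are as follows.

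1. Accelerated Best Response (Algorithm 1) needs $O((1+\chi)\ln(1/\epsilon))$ best responses. It uses no gradients, payoffs or regularizers.
2. Its first-order implementation needs $O((1+\chi)\sqrt{\kappa_x+\kappa_y}\ln(1/\epsilon))$ gradients (Theorem 1). Both counts are optimal up to absolute constants (Theorem 2). In the example, this improves $\kappa$ to $\sqrt\kappa$. Without Euclidean strong convexity we obtain $\tilde O((1+\chi)/\sqrt\epsilon)$ (Corollary 1).
3. The two measures agree for quadratics, but they give different exponents in general. Under a pointwise bound, the gradient complexity lies between
$$\tilde\Omega\big(\kappa^{1/2+\rho/2}\big)\quad\text{and}\quad\tilde O\big(\kappa^{1/2+81\rho}\big),\qquad \rho:=\frac{\sigma^2}{(1+\sqrt{1+\sigma^2})^2}\tag{3}$$
(Theorems 3 and 4). This determines the order of pointwise interaction at which the rate $\tilde O(\sqrt\kappa)$ is lost (Corollary 2).

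## 2 Preliminaries

The sets $\mathcal X,\mathcal Y$ are closed convex subsets of Euclidean spaces, and $z=(x,y)$. We assume that best responses $x^*(y)\in\arg\min_xf(x,y)$ and $y^*(x)\in\arg\max_yf(x,y)$ exist. Define
$$\phi(x)=\max_yf(x,y),\qquad\psi(y)=\min_xf(x,y),\qquad\mathrm{Gap}(z)=\phi(x)-\psi(y).$$
A point with $\mathrm{Gap}(z)\le\epsilon$ is an $\epsilon$-saddle point. An exact saddle point is denoted by $z^*$.

**Definition 1.** A differentiable $f$ belongs to $\mathcal F(m_x,m_y,L_x,L_{xy},L_y)$ if:

1. every $f(\cdot,y)$ is $m_x$-strongly convex and $L_x$-smooth;
2. every $f(x,\cdot)$ is $m_y$-strongly concave and $L_y$-smooth;
3. each partial gradient is $L_{xy}$-Lipschitz in the other player's variable.

A function $g$ is 1-strongly convex in a seminorm $|\cdot|$ if, for all $s\in[0,1]$,
$$g((1-s)x+sx')\le(1-s)g(x)+sg(x')-\tfrac12s(1-s)|x-x'|^2.$$
In that case $g(x)-g(x^*)\ge\frac12|x-x^*|^2$ for every minimizer $x^*$.

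**Definition 2.** The function $f$ has *relative interaction at most $\chi$* if there are seminorms $|\cdot|_{\mathcal X},|\cdot|_{\mathcal Y}$ in which all $f(\cdot,y)$ and all $-f(x,\cdot)$ are 1-strongly convex, and
$$|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le\chi\,|x-x'|_{\mathcal X}\,|y-y'|_{\mathcal Y}.\tag{4}$$

The seminorms need not be Euclidean, and our algorithms never use them. The choice $\sqrt{m_x}\|\cdot\|$, $\sqrt{m_y}\|\cdot\|$ gives $\chi=\kappa_{xy}$.

The second measure lets the norms vary from point to point. For twice continuously differentiable $f$, it requires
$$|u^T\nabla^2_{xy}f\,v|\le\sigma\sqrt{u^T\nabla^2_{xx}f\,u}\,\sqrt{-v^T\nabla^2_{yy}f\,v}\tag{5}$$
at every point, for all $u,v$. We use an equivalent first-order form (Fact 2).

**Definition 3.** Let $\sigma>0$ and define $\rho$ by (3). A differentiable convex-concave $f$ has *pointwise interaction at most $\sigma$* if, for all $z,z'$,
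$$\rho p+q\ge0\quad\text{and}\quad p+\rho q\ge0,\tag{6}$$
where
$$p=\langle\nabla_xf(z)-\nabla_xf(z'),x-x'\rangle,\qquad q=-\langle\nabla_yf(z)-\nabla_yf(z'),y-y'\rangle.$$

For twice continuously differentiable $f$, Definition 2 implies (5) with $\sigma=\chi$. For quadratics the converse holds, using the seminorms defined by the diagonal Hessian blocks.

Both conditions survive sums and changes of variables (Fact 1). For instance, if each $\ell_i$ has $\kappa_{xy}\le\chi$, then
$$\sum_iw_i\,\ell_i(M_ix,N_iy)+g(x)-h(y)$$
has relative interaction at most $\chi$. This holds for all data matrices $M_i,N_i$, all weights $w_i\ge0$, and all convex $g,h$.

Our lower bounds concern deterministic algorithms that start at the origin, may query any point, and must work in all dimensions.

## 3 Related Work

Lower bounds for $\mathcal F$ were given by Zhang et al. [3], and upper bounds in [1, 4, 5]. The bilinear case is treated in [6], and the general case is settled in [2]. Luo et al. [7] study communication between the players. All these bounds depend on $L_{xy}$. Theorem 1 complements them: it is better when $\chi$ is sufficiently small compared with $\kappa_{xy}$, and can be worse when $\chi=\kappa_{xy}$ is large. Relative Lipschitzness [8] also accommodates other geometries, but there the algorithm must be given a suitable regularizer.

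For bilinear coupling and exact responses, Algorithm 1 is a form of Nesterov acceleration. Related interpretations appear in [9, 10, 11]. In that setting, responding to an average strategy is the same as responding to the average payoff. This identity fails for nonlinear coupling. We replace it with the cancellation that Hofbauer and Sorin [12] used for continuous-time best response dynamics.

For quadratics, $\sigma$ is the classical parameter of the Concus–Golub–Widlund method [13, 14]. That method yields our upper bound for quadratics, up to logarithms, when its symmetric systems are solved iteratively. Section 5 concerns the nonlinear version of this theory.

The inequalities (6) are weighted monotonicity conditions in the sense of Rosen [15]. Algorithm 2 borrows recursion and the exchange of players from [1]. Our lower bounds use resisting oracles [16], and Theorem 2 adapts Nesterov's quadratic chain [17].

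## 4 Optimal Dependence on the Relative Interaction

### 4.1 Implicit Best Response

Suppose the players move a fraction $\eta$ toward targets $u$ and $v$:
$$x^+=(1-\eta)x+\eta u,\qquad y^+=(1-\eta)y+\eta v.$$
Convexity bounds $f(x^+,v)$ from above, and concavity bounds $f(u,y^+)$ from below. The term $\eta f(u,v)$ occurs in both bounds and cancels:
$$f(x^+,v)-f(u,y^+)\le(1-\eta)\big(f(x,v)-f(u,y)\big).\tag{7}$$
If the targets are best responses to the *new* strategies, the gap therefore contracts by $1-\eta$. Such targets can be found by alternation, because the factor $\eta$ weakens each player's effect on the other. This argument needs no curvature.

**Proposition 1.** Suppose that, in some pair of norms, $x^*(\cdot)$ and $y^*(\cdot)$ have Lipschitz constants with product at most $\lambda^2$, the set $\mathcal X$ has diameter $D$, and $f$ is $G$-Lipschitz in $x$. Then an $\epsilon$-saddle point can be found with
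$$O\big((1+\lambda)\ln(2+\mathrm{Gap}(z_0)/\epsilon)\ln(2+GD/\epsilon)\big)$$
best responses.

*Proof.* Let $\eta=1/(2\max\{1,\lambda\})$. At $(x,y)$, set $u^0=x$ and compute, for $i=0,\dots,k$,
$$v^i=y^*((1-\eta)x+\eta u^i),\qquad u^{i+1}=x^*((1-\eta)y+\eta v^i).$$
This iteration contracts by $1/4$, so $\|u^{k+1}-u^k\|\le4^{-k}D$. Move toward $(u^k,v^k)$. Then
$$\mathrm{Gap}(z^+)=f(x^+,v^k)-f(u^{k+1},y^+)\le(1-\eta)\mathrm{Gap}(z)+\eta4^{-k}GD.$$
After $T$ moves, the gap is at most $(1-\eta)^T\mathrm{Gap}(z_0)+4^{-k}GD$. ∎

### 4.2 Accelerated Best Response

Under Definition 2 the inner loop is unnecessary, since the previous target predicts the next one well enough. Each response can also be replaced by a short run of projected accelerated gradient descent (AGD).

**Algorithm 1: Accelerated Best Response**

> **Require:** initial point $(x_0,y_0)$, bound $\chi$.
>
> Set $\eta=1/(4\max\{1,\chi\})$, $u_0=x_0$, $v_0=y_0$.
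>
> **For** $t=0,1,\dots$:
> 1. $\tilde x_t=(1-\eta)x_t+\eta u_t$.
> 2. $v_{t+1}=y^*(\tilde x_t)$.
> 3. $y_{t+1}=(1-\eta)y_t+\eta v_{t+1}$.
> 4. $u_{t+1}=x^*(y_{t+1})$.
> 5. $x_{t+1}=(1-\eta)x_t+\eta u_{t+1}$.
>
> *First-order version.* In step 2, run $\lceil10\sqrt{\kappa_y}\rceil$ AGD steps on $-f(\tilde x_t,\cdot)$ from $v_t$. In step 4, run $\lceil10\sqrt{\kappa_x}\rceil$ AGD steps on $f(\cdot,y_{t+1})$ from $u_t$.

**Theorem 1.** If $f$ has relative interaction at most $\chi$, then Algorithm 1 satisfies
$$\mathrm{Gap}(z_t)\le2(1-\eta)^t\,\mathrm{Gap}(z_0).$$
If also $f\in\mathcal F(m_x,m_y,L_x,L_{xy},L_y)$, the first-order version satisfies the same inequality. For $\epsilon\le1/2$, it reduces the gap by the factor $\epsilon$ using
$$O\big((1+\chi)\sqrt{\kappa_x}\ln(1/\epsilon)\big)\quad\text{and}\quad O\big((1+\chi)\sqrt{\kappa_y}\ln(1/\epsilon)\big)$$
evaluations of $\nabla_xf$ and $\nabla_yf$, respectively.

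The proof is in Appendix B. Its potential adds the errors of the two targets to the duality gap. This allows responses of constant relative accuracy and avoids additional logarithms.

**Theorem 2.** Let $\kappa=\max\{\kappa_x,\kappa_y\}\ge2$ and $S=\frac12\sqrt{(\kappa-1)(1+\chi^2)}$. Suppose a first-order algorithm reduces the gap by the factor $\epsilon$ on all quadratics with these condition numbers and relative interaction at most $\chi$. Then it needs at least
$$\frac S2\ln\frac1{2(1+S)\epsilon}$$
queries. For $\chi\ge1$, the same bound with $S=\chi/2$ holds for best response queries, even on quadratics with $\kappa_{xy}\le\chi$.

Thus both counts in Theorem 1 are optimal up to absolute constants once $\epsilon\le(2+2S)^{-2}$. The proof is in Appendix C.

### 4.3 Implications of Theorem 1

Taking $\chi=\kappa_{xy}$ shows that $O((1+\kappa_{xy})\ln(1/\epsilon))$ best responses solve every problem in $\mathcal F$, whatever the values of $L_x$ and $L_y$. The threshold in Alternating Best Response is therefore not a limitation of the oracle.

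The seminorms in Definition 2 may be degenerate, so the theorem also has consequences without Euclidean strong convexity.

**Corollary 1.** Let $f\in\mathcal F(0,0,L_x,L_{xy},L_y)$ have relative interaction at most $\chi$, and let $\mathcal X,\mathcal Y$ have diameters $D_x,D_y$. An $\epsilon$-saddle point can be found with
$$O\left((1+\chi)\sqrt{1+\frac{L_xD_x^2+L_yD_y^2}{\epsilon}}\;\ln\Big(2+\frac{\mathrm{Gap}(z_0)}\epsilon\Big)\right)$$
gradients.

*Proof.* As in [1, 4], add $\frac\epsilon{4D_x^2}\|x-x_0\|^2-\frac\epsilon{4D_y^2}\|y-y_0\|^2$. This preserves $\chi$, does not increase the initial gap, and lowers the gap at any point by at most $\epsilon/2$. Now apply Theorem 1. ∎

Without a bound on $\chi$, the complexity is $\Omega(1/\epsilon)$ even for bilinear coupling [18].

## 5 The Exponent under Pointwise Interaction

In this section the problem is unconstrained, $f\in\mathcal F(m,m,L,L,L)$, and $\kappa=L/m$. We assume only that the pointwise interaction is at most $\sigma$. For quadratics, Theorem 1 gives $\tilde O((1+\sigma)\sqrt\kappa)$.

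### 5.1 A Lower Bound

In a nonlinear game, one player can switch on the other's curvature. Put
$$\gamma=\frac1{\sqrt{1+\sigma^2}}=\frac{1-\rho}{1+\rho},\qquad \ell(s,t)=|s|^{1+\gamma}t^{1-\gamma}\quad(t>0).\tag{8}$$
This function has pointwise interaction $\sigma$. We use it as a link between neighboring coordinates of $x$, with a coordinate of $y$ controlling its stiffness. Links that the algorithm has not discovered stay soft and pass little information. At the saddle point, however, the chain is nearly rigid.

**Theorem 3.** Let $\sigma>0$ and $\kappa\ge360$. Any first-order algorithm that guarantees $\|\hat z-z^*\|\le\frac14\|z^*\|$ on this class needs
$$\Omega\big(\kappa^{(1+\rho)/2}/\ln\kappa\big)$$
queries. The implied constant is absolute.

The exponent increases from $1/2$ to $1$ as $\sigma$ increases from $0$ to $\infty$. The proof is in Appendix D.

### 5.2 Recursive Best Response

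Consider a line search on $\phi$ toward the response $x^*(y^*(x))$. It can make little progress when the predicted decrease is concentrated in a steep initial part of the segment. A preceding proximal step controls that initial slope.

**Lemma 1.** Let $f\in\mathcal F(m_x,m_y,3L,L,3L)$ have pointwise interaction at most $\sigma$, with $m_x,m_y\ge m=L/\kappa$. Fix $x$ and $K\ge1$. Let $(\hat x,v)$ be the saddle point of
$$(x',y)\mapsto f(x',y)+\tfrac{Km_x}2\|x'-x\|^2.$$
Let $u=x^*(v)$, and let $x^+$ minimize $\phi$ on the segment $[\hat x,u]$. Then
$$\phi(x^+)-\min\phi\le(1-1/M)(\phi(x)-\min\phi),\qquad M=C_1\kappa^{81\rho/4}K^{1/8},$$
where $C_1$ is an absolute constant.

We solve the proximal problem recursively, exchanging the players at each level. Two levels divide the condition number by $K$, which saves a factor $\sqrt K$. They cost about $M^2$ calls, and this is less than $\sqrt K$ when $K$ is large enough.

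For sufficiently large absolute constants $C_0,C_2,C_3$, set
$$\Lambda=\ln(3\kappa),\qquad K=(C_0\kappa^{81\rho/4}\Lambda^2)^8,\qquad\xi=(3\kappa)^{-C_2},\qquad\mu_j=mK^{\lfloor j/2\rfloor}.$$
At level $j$, the minimizer has modulus $\mu_j$ and the maximizer has modulus $\mu_{j+1}$. Each AGD call below starts at $x_0$ or $y_0$ and reduces the distance to its solution by the factor $\xi$.

**Algorithm 2: Recursive Best Response, RBR$(f,z_0,j)$**

> If $K\mu_j\ge L$, halve the distance to the saddle point by ExtraGradient and return.
>
> Set $x=x_0$. **Repeat** $\lceil C_3M\Lambda\rceil$ times:
> 1. Approximate the saddle point $(\hat x,v)$ of $f(x',y)+\frac{K\mu_j}2\|x'-x\|^2$. To do so, negate the objective, exchange the players, and make $\lceil\log_2(1/\xi)\rceil$ successive calls at level $j+1$, starting from $z_0$.
> 2. Compute $u\approx x^*(v)$ by AGD.
> 3. Replace $x$ by an approximate minimizer of $\phi$ on $[\hat x,u]$, using $\lceil\log_2(1/\xi)\rceil$ bisection steps. Evaluate $\nabla\phi(x')=\nabla_xf(x',y^*(x'))$ by AGD.
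>
> **Return** $x$ and an AGD approximation of $y^*(x)$.

**Theorem 4.** For $\epsilon\le1/2$, repeated calls to Algorithm 2 at level $0$ find $z$ with $\|z-z^*\|\le\epsilon\|z_0-z^*\|$ using
$$O\big(\kappa^{1/2+81\rho}\ln^9(3\kappa)\ln(1/\epsilon)\big)$$
gradients. The implied constant is absolute.

Lemma 1 and Theorem 4 are proved in Appendix E. Since $\rho=\Theta(\min\{\sigma^2,1\})$, Theorems 3 and 4 give the following.

**Corollary 2.** As $\sigma\to0$, the optimal exponent of $\kappa$ is $\frac12+\Theta(\sigma^2)$. If $\sigma$ depends on $\kappa$, then reducing the distance by a factor of four is possible with $\sqrt\kappa\,(\ln\kappa)^{O(1)}$ gradients if and only if $\sigma^2=O(\ln\ln\kappa/\ln\kappa)$.

## 6 Conclusion

Relative interaction determines both the best response complexity and the gradient complexity up to constants, and one short algorithm attains both. Pointwise interaction gives the same answer for quadratics, but changes the exponent for general functions.

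We have not determined that exponent exactly. The coefficients $1/2$ and $81$ in (3) do not match, and Theorem 4 improves on ExtraGradient only for $\rho<1/162$. Whether $\kappa^{(1+\rho)/2}$ is attainable for every $\rho$ remains open.

## Appendix A. Some Useful Properties

**Fact 1.** Definitions 2 and 3 are preserved, with the same bound, by:

- nonnegative linear combinations;
- separate affine substitutions in $x$ and $y$;
- adding $g(x)-h(y)$ with $g,h$ convex (and differentiable, for Definition 3);
- negating $f$ and exchanging the players.

*Proof.* For Definition 2, combine seminorms as $(\sum_iw_i|\cdot|_i^2)^{1/2}$ and use Cauchy–Schwarz in (4). Under a substitution, compose each seminorm with the linear part. A separable term satisfies the definition with zero seminorms. The definition is symmetric in the players.

For Definition 3, the numbers $p,q$ are linear in $f$ and unchanged by substitution. They are nonnegative for a separable term, and they are swapped when the players are exchanged. ∎

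**Fact 2.** For twice continuously differentiable convex-concave functions on an open convex set, (5) and (6) are equivalent.

*Proof.* Along the segment with direction $(u,v)=z-z'$, put
$$A=u^T\nabla^2_{xx}f\,u,\qquad B=u^T\nabla^2_{xy}f\,v,\qquad C=-v^T\nabla^2_{yy}f\,v.$$
Then
$$\rho p+q=\int_0^1\big(\rho A+C-(1-\rho)B\big),\qquad p+\rho q=\int_0^1\big(A+\rho C+(1-\rho)B\big).$$
Since $(1-\rho)\sigma=2\sqrt\rho$, condition (5) makes both integrands nonnegative. Conversely, shrinking the segment shows that (6) makes the integrands nonnegative. Replacing $u$ by $tu$ and taking the discriminant in $t$ gives (5). ∎

**Fact 3.** Let $g$ be $m$-strongly convex and $L$-smooth, with minimizer $w^*$ over a closed convex set. Running $\lceil10\sqrt{L/m}\rceil$ AGD steps from $w$ gives a feasible $w^+$ with
$$\|w^+-w^*\|\le\tfrac15\|w-w^*\|,\qquad g(w^+)-g(w^*)\le\tfrac m{32}\|w^+-w\|^2.$$

*Proof.* After $k$ steps the error is at most $2L\|w-w^*\|^2/(k+1)^2$ [19, Theorem 4.4]. Here this is at most $\frac m{50}\|w-w^*\|^2$. Strong convexity gives the first claim. Hence $\|w-w^*\|\le\frac54\|w^+-w\|$, which gives the second. ∎

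Call a differentiable $E$ on $\mathbb R^N\times\mathbb R^N$ an *$r$-chain* if the following holds for every $j\ge0$. Whenever $x_i=y_i=0$ for all $i>j$, we have $\partial_{x_i}E=\partial_{y_i}E=0$ for all $i>j+r$. For matrices $U,V$ with $N$ orthonormal columns, define
$$f_{U,V}(x,y)=E(U^Tx,V^Ty)+\tfrac\mu2\|x\|^2-\tfrac\mu2\|y\|^2.\tag{9}$$
If $E$ is convex-concave and $(x^*,y^*)$ is the saddle point of $f_{I,I}$, then $(Ux^*,Vy^*)$ is the saddle point of $f_{U,V}$.

**Fact 4.** Let $E$ be an $r$-chain, and consider a deterministic first-order algorithm making $T$ queries in dimension $N+T+1$ per player. There are $U,V$ such that its output on $f_{U,V}$ satisfies $(U^T\hat x)_i=0$ for all $i>Tr$.

*Proof.* Regard the output as query $T+1$. When query $t$ arrives, fix the next $r$ columns of each matrix, or all remaining columns if $t=T+1$ or fewer than $r$ remain. Choose them orthogonal to the earlier columns and to the corresponding components of queries $1,\dots,t$.

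Then $U^Tx_t$ and $V^Ty_t$ are supported on the first $(t-1)r$ coordinates. The answer depends only on the first $tr$ columns, so it is consistent with all later choices. ∎

## Appendix B. Proof of Theorem 1

Fix an iteration. Drop the index $t$, and mark index $t+1$ by a superscript $+$. Define the nonnegative errors
$$a=\phi(x)-f(x,v),\qquad b=f(u,y)-\psi(y),$$
$$A=\phi(x)-f(x,v^+),\qquad B=f(u^+,y)-\psi(y),\qquad\tilde a=\phi(\tilde x)-f(\tilde x,v^+).$$
We show that $\Phi=\mathrm{Gap}(z)+a+b$ contracts by $1-\eta$. This suffices, because $\Phi_0=2\,\mathrm{Gap}(z_0)$.

**Accuracy of the responses.** In both versions of the algorithm,
$$\tilde a\le\tfrac18(a+A),\qquad b^+\le\tfrac18(b+B).\tag{10}$$
For exact responses, the left sides vanish. For the first-order version, compare $v$ and $v^+$ with $y^*(x)$:
$$\|v^+-v\|^2\le2\|v-y^*(x)\|^2+2\|v^+-y^*(x)\|^2\le4(a+A)/m_y.$$
Fact 3 now gives the first inequality. Comparing $u$ and $u^+$ with $x^*(y)$ gives the second.

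**Error of the prediction.** The same comparison in the seminorm gives $|u^+-u|_{\mathcal X}^2\le4(b+B)$. Put $r=\chi|x^+-\tilde x|_{\mathcal X}$. Since $x^+-\tilde x=\eta(u^+-u)$ and $\chi\eta\le1/4$,
$$r^2\le\tfrac14(b+B).$$
Let $v^*=y^*(\tilde x)$, so that $|v^+-v^*|_{\mathcal Y}\le\sqrt{2\tilde a}$. For every $w\in\mathcal Y$, inequality (4) gives
$$\begin{aligned}
f(x^+,w)-f(x^+,v^+)&\le f(\tilde x,w)-f(\tilde x,v^+)+r|w-v^+|_{\mathcal Y}\\
&\le\tilde a-\tfrac12|w-v^*|_{\mathcal Y}^2+r|w-v^*|_{\mathcal Y}+r\sqrt{2\tilde a}\\
&\le2\tilde a+r^2.
\end{aligned}$$
Maximizing over $w$ and using (10), we obtain
$$a^+\le\tfrac14(a+A)+\tfrac14(b+B).\tag{11}$$

**Contraction.** By definition and (7),
$$\mathrm{Gap}(z^+)=a^++b^++f(x^+,v^+)-f(u^+,y^+)\le a^++b^++(1-\eta)(\mathrm{Gap}(z)-A-B).$$
Combining this with (10), (11) and $1-\eta\ge3/4$ yields
$$\Phi^+\le(1-\eta)(\mathrm{Gap}(z)-A-B)+\tfrac12(a+A)+\tfrac34(b+B)\le(1-\eta)\Phi.$$
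Thus $\lceil\eta^{-1}\ln(2/\epsilon)\rceil$ iterations suffice, and the gradient counts follow. ∎

## Appendix C. Proof of Theorem 2

On $\mathbb R^N$, let $(Dx)_i=x_i-x_{i+1}$ with $x_{N+1}=0$. Then $\|D\|\le2$. For $c,w\ge0$, the function
$$E(x,y)=\tfrac c2\|Dx\|^2+w\,y^TDx-x_1$$
is a 1-chain. Use (9) with $\mu=1$.

For gradient queries, take $c=(\kappa-1)/4$ and $w=\chi\sqrt c$. The two condition numbers are at most $\kappa$ and $1$; exchange the players if $\kappa_y>\kappa_x$. The seminorms $\sqrt c\,\|DU^Tx\|$ and $\|y\|$ certify relative interaction at most $\chi$.

For best response queries, take $c=0$ and $w=\chi/2$. Then $\kappa_{xy}\le\chi$. Each response can be simulated by one gradient query, because $x^*(y)=-\nabla_xf(0,y)$ and $y^*(x)=\nabla_yf(x,0)$.

In both cases $c+w^2=S^2$, and the primal function of $f_{I,I}$ is
$$\phi(x)=\tfrac12\|x\|^2+\tfrac{S^2}2\|Dx\|^2-x_1.$$
Let $\theta\in(0,1)$ solve $S(1-\theta)=\sqrt\theta$. Substitution in the optimality equations shows that the minimizer of this expression over $\ell_2$ is $x_i=(1-\theta)\theta^{i-1}$. By strong convexity, the finite-dimensional minimizers converge to it as $N\to\infty$.

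The initial gap is at most $1/2$. By Fact 4, after $T$ queries and for sufficiently large $N$,
$$\frac{\mathrm{Gap}(\hat z)}{\mathrm{Gap}(0)}\ge\sum_{i>T}(x_i^*)^2\ge\frac{1-\theta}2\,\theta^{2T}.$$
The last step holds because the sum tends to $\frac{1-\theta}{1+\theta}\theta^{2T}$.

Finally, $1-\theta\ge1/(1+S)$ and $\ln(1/\theta)\le(1-\theta)/\sqrt\theta=1/S$. The ratio is therefore at least $e^{-2T/S}/(2+2S)$, which gives the claim. ∎

## Appendix D. Proof of Theorem 3

By scaling, assume $L=9$ and $m=\mu=9/\kappa$. Set
$$N=\Big\lfloor\tfrac12(10\mu)^{-1/(1+\gamma)}\Big\rfloor,\qquad r=\lceil\log_2(1/\mu)\rceil+1.$$
Since $1/(1+\gamma)=(1+\rho)/2$ and $\kappa\ge360$, we have $N\ge\kappa^{(1+\rho)/2}/360$.

For $P,Q\in[0,1]^N$, put $P_0=1$ and $d_i=P_{i-1}-P_i$. With the link $\ell$ from (8), define
$$g(P,Q)=\sum_{i=1}^N\ell(d_i,Q_i+\mu)+8\mu\sum_{i=1}^NP_i.$$
We use (9) with the saddle Moreau envelope
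$$E(x,y)=\min_{P\in[0,1]^N}\max_{Q\in[0,1]^N}\big\{g(P,Q)+4\|x-P\|^2-4\|y-Q\|^2\big\}.\tag{12}$$

**Membership in the class.** The link is continuously differentiable and convex-concave. For $s\ne0$,
$$\frac{\ell_{st}^2}{\ell_{ss}|\ell_{tt}|}=\frac{1-\gamma^2}{\gamma^2}=\sigma^2.$$
Its gradient is absolutely continuous along segments and vanishes on $s=0$. The integration in Fact 2 therefore proves (6) for $\ell$, and Fact 1 proves it for $g$.

Let $(P,Q)$ be the unique saddle point in (12). The minimum and maximum commute. Hence $E(\cdot,y)$ and $-E(x,\cdot)$ are Moreau envelopes of convex functions, and
$$\nabla_xE=8(x-P),\qquad\nabla_yE=8(Q-y).$$
By optimality, $\nabla_xE-\nabla_Pg$ and $\nabla_Qg-\nabla_yE$ lie in the normal cones of the cube at $P$ and $Q$, respectively.

Take two arguments of $E$, and let $\Delta$ denote differences between them. Write $p_E,q_E$ for the quantities in Definition 3, and $p_g,q_g$ for those of $g$ at the corresponding inner saddle points. Monotonicity of normal cones gives
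$$p_E\ge p_g+\tfrac18\|\Delta\nabla_xE\|^2,\qquad q_E\ge q_g+\tfrac18\|\Delta\nabla_yE\|^2.$$
So $E$ satisfies (6). Adding these inequalities and using $p_g+q_g\ge0$ shows that $\nabla E$ is 8-Lipschitz. Thus every $f_{U,V}$ belongs to $\mathcal F(\mu,\mu,9,9,9)$ and has pointwise interaction at most $\sigma$.

**The envelope is an $r$-chain.** Suppose $x_i=y_i=0$ for all $i>j$, and consider such an index $i$. If $Q_i>0$, optimality gives
$$8Q_i\le(1-\gamma)(Q_i+\mu)^{-\gamma}|d_i|^{1+\gamma}.$$
Consequently $Q_i\le|d_i|$, which also holds when $Q_i=0$. The derivative $J_i=\ell_s(d_i,Q_i+\mu)$ therefore satisfies
$$|J_i|=(1+\gamma)|d_i|^\gamma(Q_i+\mu)^{1-\gamma}\le2(|d_i|+\mu).$$

Set $J_{N+1}=0$ and $R_i=\max_{i\le k\le N}P_k$. If $P_i>0$, optimality gives
$$8P_i+8\mu\le J_i-J_{i+1}\le4R_{i-1}+4\mu.$$
Since $R_i$ is nonincreasing in $i$, it follows that
$$R_i\le\tfrac12\max\{R_{i-1}-\mu,0\}\qquad(i>j).$$
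Starting from $R_j\le1$, we obtain $P_i=0$ for $i\ge j+r$. Then $d_i=Q_i=0$ for $i>j+r$, so both partial derivatives of $E$ vanish there.

**The saddle point uses the whole chain.** Put $c=8/(8+\mu)$. The saddle point of $f_{I,I}$ is $z^*=c(P,Q)$, where $(P,Q)$ is the saddle point on the cubes of
$$g(P,Q)+\tfrac{c\mu}2\|P\|^2-\tfrac{c\mu}2\|Q\|^2.$$
At $P=\mathbf 1$, the maximum over $Q$ is at most $8.5N\mu$.

If instead some $P_i\le1/2$, then $\sum_k|d_k|\ge1/2$. Taking $Q=\mathbf 1$ and applying Jensen's inequality gives a value of at least
$$N(2N)^{-(1+\gamma)}-N\mu/2\ge9.5N\mu.$$
Hence $x_i^*>c/2$ for every $i$. Also $\|z^*\|^2\le2Nc^2$.

If $Tr\le N/2$, Fact 4 now gives an instance on which
$$\|\hat z-z^*\|^2>\frac N2\cdot\frac{c^2}4\ge\frac1{16}\|z^*\|^2.$$
Thus more than $N/(2r)$ queries are needed. ∎

## Appendix E. Proof of Theorem 4

### E.1 Proof of Lemma 1

Note that $v=y^*(\hat x)$. Put
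$$d=u-\hat x,\qquad\Gamma=f(\hat x,v)-f(u,v),\qquad G=-\langle\nabla\phi(\hat x),d\rangle.$$
Since $\Gamma=\phi(\hat x)-\psi(v)$, weak duality and convexity give
$$\phi(\hat x)-\min\phi\le\Gamma\le G,\qquad\|d\|^2\le2\Gamma/m_x.\tag{13}$$
We may assume $\Gamma>0$.

We interpolate between a nearly frozen opponent and a free one. For $\beta\ge0$, define
$$h_\beta(s)=\phi(\hat x)-\max_w\big\{f(\hat x+sd,v+w)-\tfrac\beta2\|w\|^2\big\},$$
and let $w_\beta(s)$ be the maximizer. The function $h_\beta$ is concave, with $h_\beta(0)=0$ and $h_\beta'(0)=G$. The map $w_\beta$ is $\kappa\|d\|$-Lipschitz and vanishes at zero. By Danskin's theorem, $h_\beta'$ is Lipschitz and
$$\partial_\beta h_\beta(s)=\tfrac12\|w_\beta(s)\|^2.$$

**The opponent's movement requires curvature.** Compare the points $(\hat x+sd,v+w_\beta(s))$ at two values $s,s'$. At these points $\nabla_yf=\beta w_\beta$, so
$$p=(s-s')\big(h_\beta'(s')-h_\beta'(s)\big),\qquad q=-\beta\|w_\beta(s)-w_\beta(s')\|^2.$$
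We have $\rho p+q\ge0$ by (6), and $p+q\ge m\|w_\beta(s)-w_\beta(s')\|^2$ by strong monotonicity. Letting $s'\to s$ gives, for almost every $s$,
$$\|w_\beta'(s)\|^2\le-c(\beta)\,h_\beta''(s),\qquad c(\beta)=\min\{\rho/\beta,1/m\}.\tag{14}$$

**A weighted maximum changes slowly.** Let $\alpha=2/9$ and
$$W(\beta)=\max_{0<s\le1}s^{-\alpha}h_\beta(s).$$
The maximum is positive and attained, because $h_\beta'(0)>0$ and $h_\beta(s)\le Gs$.

Fix $\beta$ and a maximizer $s$, and drop the subscript $\beta$. Optimality gives $h'(s)\ge0$, so $h'\ge0$ on $[0,s]$. Integrating by parts twice and using $h(t)\le Wt^\alpha$,
$$\begin{aligned}
\int_0^st^{1-\alpha/2}(-h''(t))\,dt&\le\int_0^st^{-\alpha/2}h'(t)\,dt\\
&=s^{-\alpha/2}h(s)+\frac\alpha2\int_0^st^{-1-\alpha/2}h(t)\,dt\le2Ws^{\alpha/2}.
\end{aligned}$$
Cauchy–Schwarz and (14) now give
$$\|w(s)\|^2\le\int_0^st^{\alpha/2-1}dt\int_0^st^{1-\alpha/2}\|w'(t)\|^2dt\le\frac4\alpha\,c(\beta)\,Ws^\alpha.$$

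The functions $\beta\mapsto s^{-\alpha}h_\beta(s)$ are uniformly Lipschitz, so $W$ is Lipschitz. Wherever $W$ is differentiable, its derivative equals that of a function attaining the maximum. Therefore, for almost every $\beta$,
$$W'(\beta)=\tfrac12s^{-\alpha}\|w_\beta(s)\|^2\le9c(\beta)W(\beta).\tag{15}$$

Take $\beta_1=2\kappa L$. By concavity in $y$, the bound $\|\nabla_yf(u,v)\|\le L\|d\|$, and (13),
$$W(\beta_1)\ge h_{\beta_1}(1)\ge\Gamma-\frac{L^2\|d\|^2}{2\beta_1}\ge\frac\Gamma2.$$
Moreover,
$$\int_0^{\beta_1}c(\beta)\,d\beta=\rho\ln(2e\kappa^2/\rho)\le2\rho\ln\kappa+2.$$
Integrating (15) yields
$$W(0)\ge\tfrac12e^{-18}\kappa^{-18\rho}\,\Gamma.\tag{16}$$

**Total decrease.** Let $\delta=\phi(x)-\phi(x^+)$. Both the proximal step and the line search decrease $\phi$. In particular, for $s\in[0,1]$,
$$h_0(s)\le\min\{\delta,Gs\}\le\delta^{7/9}(Gs)^{2/9}.$$
Thus $W(0)\le\delta^{7/9}G^{2/9}$.

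The proximal step satisfies $\nabla\phi(\hat x)=Km_x(x-\hat x)$ and $\frac{Km_x}2\|x-\hat x\|^2\le\delta$. Together with (13), this gives $G^2\le4K\delta\Gamma$. Substituting in (16),
$$\tfrac12e^{-18}\kappa^{-18\rho}\,\Gamma\le\delta^{8/9}(4K\Gamma)^{1/9}.$$
Hence $\Gamma=O(\kappa^{81\rho/4}K^{1/8}\delta)$. Finally, $\phi(x)-\min\phi\le\delta+\Gamma\le M\delta$ for a suitable $C_1$. ∎

### E.2 Analysis of the Recursion

The proximal coefficients added to either player are distinct numbers $mK^i<L$. Since $K\ge2$, they sum to at most $2L$. Every problem at level $j$ therefore belongs to $\mathcal F(\mu_j,\mu_{j+1},3L,L,3L)$. By Fact 1, its pointwise interaction is at most $\sigma$.

**Correctness.** We prove by backward induction on $j$ that each call halves the distance to its saddle point. At the last level, ExtraGradient does so with $O(L/\mu_j)$ gradients [20].

At any other level, $K\le\kappa$. If $z_0=z^*$, no subroutine moves. Otherwise, rescale so that $L=1$ and $\|z_0-z^*\|=1$. Write $\Pi$ for quantities bounded by $(3\kappa)^{O(1)}$, with an absolute exponent independent of $C_0,C_2,C_3$.

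The best response maps are $\kappa$-Lipschitz. The function $\phi$ is $1/\kappa$-strongly convex and $(3+\kappa)$-smooth. Thus $e(x)=\phi(x)-\min\phi$ is initially at most $2\kappa$.

Suppose $e(x)\le2\kappa$ at the start of an iteration. All exact points in Lemma 1, and the best responses along its segment, lie within $\Pi$ of $z_0$. By the induction hypothesis and Fact 3, the computed $\hat x,v,u$ have errors at most $\Pi\xi$. The same bound holds for every directional derivative used in the bisection.

Parametrize the computed segment by $[0,1]$. The final bisection interval has length at most $\xi$. Its left endpoint is $0$ or has true derivative at most $\Pi\xi$. Its right endpoint is $1$ or has true derivative at least $-\Pi\xi$. By convexity, every point in the interval minimizes $\phi$ on the segment up to $\Pi\xi$. The computed segment is within $\Pi\xi$ of the exact one, so Lemma 1 gives
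$$e(x^+)\le(1-1/M)e(x)+\Pi\xi.$$

Since $M\le\Pi$, a sufficiently large $C_2$ preserves $e(x)\le2\kappa$. At the end of the loop,
$$e(x)\le2\kappa(3\kappa)^{-C_3}+\Pi\xi.$$
The returned pair is within $(1+\kappa)\sqrt{2\kappa e(x)}+\Pi\xi$ of $z^*$. This is at most $1/2$ for sufficiently large absolute $C_2,C_3$.

**Total cost.** Let $T_j$ be the cost of a call at level $j$. By restarting Fact 3, each AGD call costs $O(\Lambda\sqrt{L/\mu_j})$. An iteration makes $O(\Lambda)$ AGD calls and $O(\Lambda)$ recursive calls. Hence
$$T_j\le CM\Lambda^2\big(T_{j+1}+\Lambda\sqrt{L/\mu_j}\big),$$
where $C$ is absolute and independent of $C_0$.

By the choice of $K$, we have $M\Lambda^2=C_1K^{1/4}/C_0$. Choose $C_0\ge2CC_1$. Using $\sqrt{L/\mu_j}\le\sqrt\kappa\,K^{-(j-1)/4}$, we obtain
$$K^{j/4}T_j\le\tfrac12K^{(j+1)/4}T_{j+1}+\tfrac12\Lambda\sqrt{\kappa K}.$$

The last level has even index and satisfies $L/\mu_j\le K$. Its cost is therefore $O(\sqrt{KL/\mu_j})=O(\sqrt{\kappa K}\,K^{-j/4})$. Unrolling the recursion gives
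$$T_0=O(\Lambda\sqrt{\kappa K})=O(\kappa^{1/2+81\rho}\Lambda^9).$$
Making $\lceil\log_2(1/\epsilon)\rceil$ successive calls completes the proof. ∎
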